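\documentclass[10pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\dv}{\operatorname{div}}
\newcommand{\dist}{\operatorname{dist}}
\def\bbx{{\boldsymbol{x}}}
\def\R{\mathbb{R}}
\def\cR{\mathcal{R}}
\def\cG{\mathcal{G}}
\def\cB{\mathcal{B}}
\def\wto{\rightharpoonup}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}
\title[Relaxation without monotonicity]{Full relaxation for optimal control governed by coercive, scalar equations $-\dv[A(\nabla y)]=u$ without monotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study optimal control of the scalar Dirichlet problem $-\dv[A(\nabla y)]=u$ in dimension $N\ge2$. The field $A$ is only assumed to be continuous and coercive, with standard $p$-growth. We prove that the barycenter of every measure-valued solution of div-curl type is a weak limit of exact solutions whose right-hand sides differ from $u$ by terms tending to zero in any prescribed Sobolev or $C^\ell$ norm. For unconstrained, distributed controls, and costs made of a weakly continuous state term and a Tikhonov term of any order, these measure-valued solutions therefore furnish a full relaxation. The proof rests on the fact that the relaxed constitutive relation is a union of maximal monotone graphs. We compute the relaxed state equation for the double-well energy. Two counterexamples show that the result can fail if the control is kept fixed, or if a non-linear term $a(\nabla y)$ is added to the equation.
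\end{abstract}
\maketitle

\section{Introduction}
Our aim is to find the relaxation of optimal control problems under the state equation
\begin{equation}\label{state}
-\dv[A(\nabla y(\bbx))]=u(\bbx)\hbox{ in }\Omega,\quad y\in V=W^{1,p}_0(\Omega),
\end{equation}
when no monotonicity is available. Throughout, $\Omega\subset\R^N$ is a bounded Lipschitz domain, $N\ge2$, $1<p<\infty$, $q=p/(p-1)$, and $A:\R^N\to\R^N$ is a continuous field with
\begin{equation}\label{growth}
|A(\xi)|\le C(1+|\xi|^{p-1}),\quad A(\xi)\cdot\xi\ge c|\xi|^p-C,\quad c,C>0.
\end{equation}
Nothing else is required of $A$. A \emph{control space} is any Banach space $U$ continuously and densely embedded in $V^*=W^{-1,q}(\Omega)$. Examples are $C^\ell(\overline\Omega)$ and, if $p\ge2$, $H^\ell(\Omega)$, for every $\ell\ge0$. A control may have many states, so we minimize over all pairs $(y,u)\in V\times U$ satisfying \eqref{state}. The model cost is
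\begin{equation}\label{cost}
E(y,u)=\int_\Omega F(\bbx,y(\bbx))\,d\bbx+\frac M2\|u-u_d\|_U^2,\quad M>0,\ u_d\in U.
\end{equation}

Our starting point is Pedregal's paper \cite{P24}. It treats existence of optimal controls for convex variational and for monotone state equations, and it proposes measure-valued solutions of the state equation as the means to relax problems in which one cannot pass to the limit. The proposal is worked out there for the Laplacian with a lower-order term. For such strictly monotone principal parts, however, gradients of states converge in measure (\cite{BM}), and the measures they generate are Dirac masses. The idea is really put to the test when monotonicity is lost.

Two questions then arise. The first is which measures should be allowed. Compensated compactness suggests the following answer, where $Y=(0,1)^N$.

\begin{definition}\label{mv}
A probability measure $\nu$ on $\R^N$, with finite $p$-th moment and barycenter $\xi$, is admissible if it is the homogeneous Young measure of a sequence $\{\xi+\nabla\varphi_j\}$ such that
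$$
\varphi_j\in W^{1,p}_0(Y),\quad \dv[A(\xi+\nabla\varphi_j)]\to0\hbox{ in }W^{-1,q}(Y).
$$
A measurable family $\{\nu_\bbx\}_{\bbx\in\Omega}$ of admissible measures, with integrable $p$-th moments, is a measure-valued solution of \eqref{state} with state $y\in V$ if
$$
\nabla y(\bbx)=\int_{\R^N}\lambda\,d\nu_\bbx(\lambda),\quad -\dv\overline A=u,\quad \overline A(\bbx)=\int_{\R^N}A(\lambda)\,d\nu_\bbx(\lambda).
$$
\end{definition}

The second question is whether every such solution can be approached by true states at no extra cost. This is the difficult one. The usual constructions with Young measures leave a residual in the equation which is small only in $V^*$. Here the residual is part of the control, and the Tikhonov term measures it in a much stronger norm. Moreover, there is no ellipticity with which to remove it. Our results are the following.
\begin{enumerate}
\item For every $A$ as above and every control space $U$, a function $y$ is the state of a measure-valued solution for $u$ if and only if there are exact solutions $(y_j,u_j)$ of \eqref{state} with
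$$
y_j\wto y\hbox{ in }V,\quad \|u_j-u\|_U\to0
$$
(Theorem \ref{main}). In particular, the states that can be reached in this way do not depend on $U$.
\item Measure-valued solutions give a full relaxation of the control problem. The infima agree for all costs that are weakly continuous in $y$ and strongly continuous in $u$, and the relaxed infimum is attained under the usual compactness hypotheses (Theorem \ref{relax}).
\item The relaxed equation is explicit for $A(\xi)=(|\xi|^2-1)\xi$. In general one cannot take $u_j=u$, and one cannot add a term $a(\nabla y)$ to \eqref{state} (Section \ref{examples}).
\end{enumerate}
It is the state $y$ that we recover. We do not claim that $\{\nabla y_j\}$ generates the given measures, so costs that are non-linear in $\nabla y$ are not covered.

The proof uses monotone operators, although $A$ is not monotone. We show that the relaxed relation between gradient and flux is a union of maximal monotone graphs. Choosing one graph at each point of $\Omega$ produces a solvable equation. A feedback with values in $U$ keeps its solution weakly close to a given one, while a suitable choice of graphs forces the solution to oscillate wherever the original constitutive law is violated. Baire's theorem then yields exact states.

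Theorem \ref{main} plays the role that the Filippov--Wa\.zewski theorem has for ordinary differential inclusions (\cite{AC}). Admissible measures are the div-curl Young measures of \cite{P07} carried by the graph of $A$. Their theory goes back to \cite{Mu}, \cite{Ta}, \cite{KP}, \cite{FM}, and Section \ref{measures} only adapts standard arguments from those works. Weak limits of approximate solutions of non-monotone diffusion equations are described in \cite{LBY}; see \cite{GM} for recent work on weakly stable relations. Exact solutions are usually obtained by convex integration or by the Baire category method (\cite{DM}, \cite{MS}, \cite{Ki}). For non-monotone diffusion this is done in \cite{Zh}, \cite{KY}, under structural hypotheses on the flux that provide an open set of subsolutions. No such set is assumed here. The result closest in spirit that we know of concerns the incompressible Euler equations, whose measure-valued solutions are generated by exact weak solutions (\cite{SW}). We borrow from \cite{Ki}, \cite{DS} the use of points of continuity of a map of the first Baire class.

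\section{Measure-valued solutions}\label{measures}
For pairs $z=(\xi,\sigma)$ and $z'=(\xi',\sigma')$ of a gradient and a flux, put
$$
Q(z)=\xi\cdot\sigma,\quad [z,z']=\xi\cdot\sigma'+\xi'\cdot\sigma,\quad \Phi(z)=|\xi|^p+|\sigma|^q,
$$
so that $Q(z+z')=Q(z)+[z,z']+Q(z')$. The segment joining $z$ and $z'$ is \emph{null} if $Q(z-z')=0$. Every function $Q(\cdot-w)$ is affine on null segments. We write
$$
k(\lambda)=(\lambda,A(\lambda)),\quad K=k(\R^N),\quad z(\nu)=\int_{\R^N}k(\lambda)\,d\nu(\lambda).
$$
Our basic object is the \emph{relaxed relation}
$$
\cR=\{z(\nu):\nu\hbox{ admissible}\}.
$$
Dirac masses are admissible, so $K\subset\cR$. For a bounded open set $G$, let $Z(G)=L^p(G;\R^N)\times L^q(G;\R^N)$.

The basic theory of Young measures (\cite{P97}) will be used freely. Generation of a Young measure is tested on countably many functions, which justifies the diagonal sequences below. We also need the decomposition lemma of \cite{FMP}, with boundary values restored by the usual cut-off.

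\begin{lemma}\label{decomp}
Let $G$ be a bounded Lipschitz domain. Every bounded sequence in $W^{1,p}_0(G)$ has a subsequence of the form $\psi_j+\chi_j$, with both terms in $W^{1,p}_0(G)$, $\{|\nabla\psi_j|^p\}$ equi-integrable, and $\nabla\chi_j\to0$ in measure.
\end{lemma}

It implies that approximate solutions do not concentrate.

\begin{lemma}\label{noconc}
Let $G$ be $\Omega$ or $Y$, and $\lambda_j=\xi_j+\nabla\varphi_j$, with $\{\xi_j\}$ bounded in $\R^N$ and $\varphi_j\in W^{1,p}_0(G)$. If $\{\dv[A(\lambda_j)]\}$ converges in $W^{-1,q}(G)$, then $\{|\lambda_j|^p\}$ is bounded in $L^1(G)$ and equi-integrable.
\end{lemma}
\begin{proof}
Testing with $\varphi_j$ gives the bound. Given any subsequence, split a further one as $\varphi_j=\psi_j+\chi_j$ by Lemma \ref{decomp}. Since $\chi_j\wto0$, we have $\int_G A(\lambda_j)\cdot\nabla\chi_j\,d\bbx\to0$. Take sets $S_j$ with $|S_j|\to0$ outside of which $\nabla\chi_j\to0$ uniformly. Then
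$$
\int_{S_j}A(\lambda_j)\cdot\lambda_j\,d\bbx=\int_{S_j}A(\lambda_j)\cdot\nabla\chi_j\,d\bbx+\int_{S_j}A(\lambda_j)\cdot(\xi_j+\nabla\psi_j)\,d\bbx\to0.
$$
By coercivity $\int_{S_j}|\lambda_j|^p\,d\bbx\to0$, and so $\nabla\chi_j\to0$ in $L^p$. Thus every subsequence of $\{|\lambda_j|^p\}$ has an equi-integrable subsequence.
\end{proof}

We call a sequence $\omega_j=(\zeta_j,\tau_j)\wto0$ in $Z(G)$ an \emph{oscillation} in $G$ if $\{\Phi(\omega_j)\}$ is equi-integrable and, for some $\varphi_j\in W^{1,p}_0(G)$,
$$
\zeta_j-\nabla\varphi_j\to0\hbox{ in }L^p,\quad \dv\tau_j\to0\hbox{ in }W^{-1,q}(G).
$$
By Lemma \ref{noconc} and Vitali's theorem, $\nu$ is admissible if and only if it is the homogeneous Young measure of some $\{\lambda_j\}$ for which $\{k(\lambda_j)-z(\nu)\}$ is an oscillation in $Y$. After scaling, $Y$ may be replaced by any cube. Oscillations can be added, and they can also be cut.

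\begin{lemma}\label{cut}
If $\{\omega_j\}$ is an oscillation in $G$, and $S\subset G\cap G'$ is measurable, with $G'$ bounded and open, then $\{1_S\omega_j\}$ is an oscillation in $G'$.
\end{lemma}
\begin{proof}
With $\chi\in C^\infty_c(G\cap G')$ in place of $1_S$, this follows from Leibniz's rule and Rellich's theorem. By equi-integrability, $\chi$ can be chosen to make $(1_S-\chi)\omega_j$ as small as we wish in $Z(G')$, uniformly in $j$.
\end{proof}

\begin{proposition}\label{basic}
\begin{enumerate}
\item For admissible $\nu$ and every $w\in\R^{2N}$,
\begin{equation}\label{divcurl}
\int Q(k(\lambda)-w)\,d\nu(\lambda)=Q(z(\nu)-w).
\end{equation}
Moreover, for a constant $C_0$ depending only on \eqref{growth},
\begin{equation}\label{bound}
\Phi(z(\nu))\le\int\Phi(k(\lambda))\,d\nu(\lambda)\le C_0(C_0+Q(z(\nu))).
\end{equation}
\item If the $\nu_n$ are admissible and $z(\nu_n)\to z$, then a subsequence converges narrowly to an admissible $\nu$ with $z(\nu)=z$.
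\item If $\nu^0,\nu^1$ are admissible and $Q(z(\nu^1)-z(\nu^0))=0$, then $(1-\theta)\nu^0+\theta\nu^1$ is admissible for $\theta\in[0,1]$.
\item If $y_j\wto y$ in $V$ and $-\dv[A(\nabla y_j)]\to u$ in $V^*$, then a subsequence of $\{\nabla y_j\}$ generates a measure-valued solution of \eqref{state} with state $y$.
\end{enumerate}
\end{proposition}
\begin{proof}
(1) Test the approximate equation in Definition \ref{mv} with $\varphi_j$, and use Lemma \ref{noconc}. This gives \eqref{divcurl} for $w=0$, and hence for all $w$. By \eqref{growth}, $\Phi\le C_0(C_0+Q)$ on $K$. Integration and Jensen's inequality give \eqref{bound}.

(2) The $p$-th moments are bounded by \eqref{bound}. Hence a subsequence has a narrow limit $\nu$, and $z(\nu)=z$. Let $\xi_n\to\xi$ be the barycenters. A diagonal sequence $\xi_n+\nabla\varphi_n$ generates $\nu$, and has $\dv[A(\xi_n+\nabla\varphi_n)]\to0$. By Lemma \ref{noconc} and Vitali's theorem, we may replace $\xi_n$ by $\xi$.

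(3) Write $z(\nu^i)=z^i=(\xi^i,\sigma^i)$, and let $\{\lambda^i_j\}$ generate $\nu^i$ as above. As $N\ge2$, there is a unit vector $n$, orthogonal to $\sigma^1-\sigma^0$, of which $\xi^1-\xi^0$ is a multiple. Let $\chi_l$ be the characteristic function of the set where the fractional part of $l\,\bbx\cdot n$ is less than $\theta$. Then $\{(\chi_l-\theta)(z^1-z^0)\}_l$ is an oscillation in $Y$. For fixed $l$, put $\lambda_{l,j}=(1-\chi_l)\lambda^0_j+\chi_l\lambda^1_j$. By Lemma \ref{cut},
$$
\{k(\lambda_{l,j})-(1-\chi_l)z^0-\chi_lz^1\}_j
$$
is an oscillation. The whole family $\{|\lambda_{l,j}|^p\}$ is equi-integrable, so a diagonal sequence proves the claim.

(4) Let $\{\nu_\bbx\}$ be the Young measure of a subsequence, and $z(\bbx)=z(\nu_\bbx)$. Only admissibility needs proof. By Lemma \ref{noconc}, $\{k(\nabla y_j)-z\}$ is an oscillation in $\Omega$, and by Lemma \ref{cut} it is one in every cube inside $\Omega$. Almost every $\bbx_0$ satisfies $z(\bbx_0+r\,\cdot)\to z(\bbx_0)$ in $Z(Y)$ as $r\to0$. Almost every $\bbx_0$ is also a Lebesgue point of $\bbx\mapsto\int f\,d\nu_\bbx$, for $f=|\cdot|^p$ and for all $f$ in a countable dense subset of $C_0(\R^N)$. At such a point, a diagonal sequence $\lambda_r=\nabla y_{j(r)}(\bbx_0+r\,\cdot)$ generates $\nu_{\bbx_0}$ with convergence of $p$-th moments, and $\{k(\lambda_r)-z(\bbx_0)\}$ is an oscillation in $Y$.
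\end{proof}

In particular, $\cR$ has the following properties:
\begin{enumerate}
\item[(R1)] $\cR$ is closed, and it contains every null segment whose endpoints it contains.
\item[(R2)] $\Phi\le C_0(C_0+Q)$ on $\cR$.
\end{enumerate}
By (R2), pairs $(\xi,\sigma)\in\cR$ obey bounds like \eqref{growth}. Also, for fixed $w$, the function $Q(z-w)$ tends to $+\infty$ faster than $|z|$ as $|z|\to\infty$ in $\cR$.

\section{Monotone graphs inside the relaxed relation}\label{geometry}
This section is finite-dimensional. For $\Gamma\subset\R^{2N}$, the sets $\Gamma(\xi)=\{\sigma:(\xi,\sigma)\in\Gamma\}$ are its fibers. We call $\Gamma$ locally bounded if they are uniformly bounded for bounded $\xi$. The set $\Gamma$ is monotone if $Q(z-z')\ge0$ for all $z,z'\in\Gamma$. Maximality always refers to monotone subsets of $\R^{2N}$. We recall two classical facts (\cite{Mi}, \cite[Chapter II]{Br}).
\begin{enumerate}
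\item[(M1)] A monotone set $\Gamma$ is maximal if and only if $\pi(\xi,\sigma)=\xi+\sigma$ maps it onto $\R^N$. In that case $\pi|_\Gamma$ has a $1$-Lipschitz inverse $\gamma_\Gamma:\R^N\to\Gamma$.
\item[(M2)] A locally bounded, monotone set is maximal if and only if it is closed and all of its fibers are non-empty and convex.
\end{enumerate}
Let $\cG$ be the family of maximal monotone sets contained in $\cR$.

\begin{proposition}\label{extension}
Every finite, monotone subset of $\cR$ is contained in a member of $\cG$. In particular, $\cR$ is a union of maximal monotone graphs.
\end{proposition}
\begin{proof}
Call $S\subset\cR$ \emph{full} if it has property (R1) and all of its fibers are non-empty. These fibers are compact and convex, because vertical segments are null. The set $\cR$ is full. We claim that if $S$ is full and $z_0=(\xi_0,\sigma_0)\in S$, then
$$
S'=\{z\in S:Q(z-z_0)\ge0\}
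$$
is full. Property (R1) holds because $Q(\cdot-z_0)$ is affine on null segments. Suppose $S'(\xi_0+n)$ is empty, so that $n\ne0$. The non-empty, compact intervals
$$
I(t)=\{(\sigma-\sigma_0)\cdot n:\sigma\in S(\xi_0+tn)\}
$$
depend upper semicontinuously on $t$. We have $I(1)\subset(-\infty,0)$, while $I(t)\subset(0,\infty)$ for large $t$ by (R2). Hence $0\in I(t)$ for some $t>1$. This gives a null segment from $z_0$ to a point of $S$ over $\xi_0+tn$. The segment lies in $S'$ and passes over $\xi_0+n$, a contradiction.

Starting from $\cR$, apply the claim successively to the given points, and call the resulting full set $S_0$. The intersection of a chain of full sets is full. By Zorn's lemma, $S_0$ has a minimal full subset $\Gamma$. The claim and minimality show that $\Gamma$ is monotone, and it is maximal by (M2). Each given point is monotonically related to all of $\Gamma$, and therefore belongs to it.
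\end{proof}

To keep fluxes under control we will need single-valued graphs. Let $\cB$ be the class of continuous, monotone maps $B:\R^N\to\R^N$ whose graph lies in $\cR$.

\begin{proposition}\label{continuous}
For every finite, monotone subset of $\cR$ and every $\epsilon>0$, there is $B\in\cB$ whose graph is at distance less than $\epsilon$ from each of its points.
\end{proposition}
\begin{proof}
Endow $\cG$ with the locally uniform convergence of the maps $\gamma_\Gamma$. By (M1), it is a complete, separable metric space. Let $\cG_i$ consist of those $\Gamma\in\cG$ for which the coordinate $\sigma_i$ is constant on each fiber. Its complement is the union, over positive integers $l$, of the closed sets
$$
\{\Gamma:\ |\sigma_i-\sigma_i'|\ge1/l\hbox{ for some }|\xi|\le l,\ \sigma,\sigma'\in\Gamma(\xi)\}.
$$
We will show that each $\cG_i$ is dense. By Baire's theorem, $\cG_1\cap\dots\cap\cG_N$ is then dense. Its members are closed, locally bounded, single-valued graphs, that is, graphs of maps in $\cB$. Proposition \ref{extension} then finishes the proof.

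Let $T$ be the linear involution that exchanges $\xi_i$ and $\sigma_i$ (the partial inversion of \cite{Sp}). It preserves $Q$, and hence maximal monotonicity. The fibers of $T\cR$ are closed and convex by (R1). Also, $T\cR$ is locally bounded by (R2), because $Q(z)\le C|z|$ when $\sigma_i$ and the $\xi_j$, $j\ne i$, are bounded. Take a dense sequence $\{\Gamma_l\}_{l\ge1}$ in $\cG$. For $\Gamma\in\cG$ and $0<\theta<1$, define $\Gamma^\theta$ by the fiberwise convex combination
$$
T\Gamma^\theta=(1-\theta)\,T\Gamma+\theta\sum_{l\ge1}2^{-l}\,T\Gamma_l.
$$
The right-hand side is a closed, monotone subset of $T\cR$ with non-empty, convex fibers. So $\Gamma^\theta\in\cG$ by (M2). Each point of $\Gamma$ is a limit of points of $\Gamma^\theta$ as $\theta\to0$. Since the maps $\gamma_{\Gamma^\theta}$ are $1$-Lipschitz, $\Gamma^\theta\to\Gamma$.

It remains to see that $\Gamma^\theta\in\cG_i$. Suppose that one of its fibers, over $\xi$, contains fluxes with $i$-th coordinates $\alpha<\beta$. They arise by averaging, over $\Gamma$ and the $\Gamma_l$, points over the line $\xi+\R e_i$ with $i$-th flux $\alpha$ and $\beta$, respectively. In each of these graphs, monotonicity says that the coordinate $\xi_i$ of the first point does not exceed that of the second. The averages coincide, so equality holds in each graph. By density of $\{\Gamma_l\}$ and local boundedness of $T\cR$, \emph{every} member of $\cG$ takes both values $\sigma_i=\alpha$ and $\sigma_i=\beta$ over some single point $\xi+t^*e_i$.

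On the other hand, $\phi(t)=A_i(\xi+te_i)$ is continuous, and tends to $\pm\infty$ as $t\to\pm\infty$. There are thus $t<t'$ with $\alpha<\phi(t)<\phi(t')<\beta$. By Proposition \ref{extension}, some member of $\cG$ contains $k(\xi+te_i)$ and $k(\xi+t'e_i)$. Its monotonicity forces $t\ge t^*\ge t'$, a contradiction.
\end{proof}

Let $\cB(\Omega)$ be the class of fields $B(\bbx,\xi)$ that equal a map of $\cB$ on each piece of a countable, measurable partition of $\Omega$. They are monotone Carath\'eodory fields, and they satisfy \eqref{growth} with uniform constants.

\begin{corollary}\label{fields}
Let $z,w:\Omega\to\cR$ be measurable, with $Q(z-w)\ge0$ a.e., and let $0<\epsilon\le1$. There is $B\in\cB(\Omega)$ such that, for a.e. $\bbx$, every point $z'$ of the graph of $B(\bbx,\cdot)$ satisfies
$$
Q(z'-z(\bbx))\ge-\epsilon(1+|z'-z(\bbx)|),\quad Q(z'-w(\bbx))\ge-\epsilon(1+|z'-w(\bbx)|).
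$$
\end{corollary}
\begin{proof}
For $B\in\cB$, the pairs of points at distance less than $\epsilon$ from its graph form an open set. These sets cover the monotone pairs in $\cR\times\cR$, and a countable subcover defines the partition. If $\hat z$ is on the graph and $|\hat z-z|<\epsilon$, then
$$
0\le Q(z'-\hat z)\le Q(z'-z)+\epsilon|z'-z|+\epsilon^2.
$$
The same applies to $w$.
\end{proof}

The next result is the source of oscillations. When $z(\nu)\notin K$, it allows a monotone graph to pass through a point charged by the measure while staying away from $z(\nu)$.

\begin{proposition}\label{separation}
If $\nu$ is admissible and $z(\nu)\notin K$, there are $w\in\cR$ and $\lambda$ in the support of $\nu$ such that
$$
Q(w-z(\nu))<0<Q(w-k(\lambda)).
$$
\end{proposition}
\begin{proof}
Write $z(\nu)=(\xi,\sigma)$ and $r=\sigma-A(\xi)\ne0$. For small $t>0$, the point $w=k(\xi+tr)$ satisfies $Q(w-z(\nu))<0$. Fix one such $w$. Translate all points and sets in $\R^{2N}$ so that $z(\nu)=0$. Let $\mu$ be the translated image of $\nu$ under $k$, and $S$ its support. Then $0\notin S$, and \eqref{divcurl} reads
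\begin{equation}\label{mean}
\int Q(z-s)\,d\mu(s)=Q(z)\hbox{ for all }z.
\end{equation}
Assume that the conclusion fails, so that
\begin{equation}\label{contrary}
z\in\cR,\ Q(z)<0\quad\Longrightarrow\quad Q(z-s)\le0\hbox{ for all }s\in S.
\end{equation}
By \eqref{mean} with $z=0$, we can fix $s_0\in S$ with $Q(s_0)\ge0$. Put
$$
\kappa=\frac{Q(w-s_0)}{Q(w)}\ge0,\quad v=s_0+(\kappa-1)w,\quad f(z)=Q(z-s_0)-\kappa Q(z).
$$
Expanding, and using $f(w)=0$, we find
\begin{equation}\label{algebra}
Q(v)=\kappa Q(s_0)\ge0,\quad f(z)+(\kappa-1)Q(z-w)=-[z-w,v].
\end{equation}
We have $v\ne0$, since otherwise $s_0$ would be a non-zero multiple of $w$, and $Q(s_0)<0$. As $Q(z)=-|z|^2/2$ on the kernel of $\pi$, it follows that $\pi(v)\ne0$.

Take $\Gamma\in\cG$ containing $0$, and consider the curve $g(t)=\gamma_\Gamma(t\pi(v))$. It satisfies $g(0)=0$, $Q(g(t))\ge0$, and $|g(t)|\to\infty$ as $t\to\pm\infty$. Since $g(t)-tv$ is in the kernel of $\pi$,
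\begin{equation}\label{curve}
t[g(t),v]=Q(g(t))+t^2Q(v)+\tfrac12|g(t)-tv|^2.
\end{equation}
All three terms on the right are non-negative. By (R2) and $Q(w)<0$, there are $t_-<0<t_+$ with $Q(g(t_\pm)-w)=0$.

The null segment from $w$ to $g(t_\pm)$ lies in $\cR$. On it, $Q$ is affine, negative at $w$, and non-negative at the other end. So $Q$ vanishes at some point $z^*\ne w$ of the segment. Approaching $z^*$ from $w$, we get from \eqref{contrary} that $Q(z^*-s)\le0$ on $S$. By \eqref{mean}, this continuous function of $s$ has mean zero, and so it vanishes on $S$. Hence $f(z^*)=0=f(w)$. As $f$ is affine on the segment, $f(g(t_\pm))=0$, and \eqref{algebra} gives
$$
[g(t_+),v]=[w,v]=[g(t_-),v].
$$
By \eqref{curve}, the first of these numbers is non-negative and the last is non-positive, so all vanish. Again by \eqref{curve}, $g(t_+)=t_+v$ and $Q(v)=0$. But then
$$
0=Q(g(t_+)-w)=t_+^2Q(v)-t_+[v,w]+Q(w)=Q(w)<0,
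$$
a contradiction.
\end{proof}

For $w\in\cR$, let $D(w)$ be the open set $\{\lambda:Q(w-k(\lambda))>0\}$.

\begin{corollary}\label{uniform}
For each $z_*\in\cR\setminus K$, there are $\rho,\delta\in(0,1)$ and $w_1,\dots,w_L\in\cR$ such that:
\begin{enumerate}
\item $Q(z-w_i)\le-\delta$ for all $i$ whenever $|z-z_*|<\rho$;
\item every admissible $\nu$ with $|z(\nu)-z_*|<\rho$ has $\nu(D(w_i))>\delta$ for some $i$.
\end{enumerate}
\end{corollary}
\begin{proof}
The sets $\{\nu:\nu(D(w))>\delta\}$, with $\delta>0$, $w\in\cR$ and $Q(w-z_*)<0$, are narrowly open. By Proposition \ref{separation}, they cover the admissible measures with $z(\nu)=z_*$. These form a compact set by Proposition \ref{basic}(2), so finitely many of the sets suffice. By the same proposition, their union contains every admissible $\nu$ with $z(\nu)$ close enough to $z_*$. This gives (2), and (1) follows by decreasing $\rho$ and $\delta$.
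\end{proof}

\section{Non-monotone state equations}\label{principal}
We can now identify the limits of exact states.

\begin{theorem}\label{main}
Let $A$ be continuous and satisfy \eqref{growth}, and let $U$ be any control space. For $y_0\in V$ and $u_0\in V^*$, the following are equivalent:
\begin{enumerate}
\item There are $y_j\wto y_0$ in $V$ with $-\dv[A(\nabla y_j)]\to u_0$ in $V^*$.
\item $y_0$ is the state of a measure-valued solution of \eqref{state} with right-hand side $u_0$.
\item There is $\sigma_0\in L^q(\Omega;\R^N)$ with $-\dv\sigma_0=u_0$ and $(\nabla y_0,\sigma_0)\in\cR$ a.e.
\item There are exact solutions $(y_j,u_j)$ of \eqref{state} with
$$
y_j\wto y_0\hbox{ in }V,\quad u_j-u_0\in U,\quad\|u_j-u_0\|_U\to0.
$$
\end{enumerate}
\end{theorem}

The space $U$ enters the proof through a feedback operator. Choose $g_l\in U$, with $\|g_l\|_U\le1$, spanning a dense subspace of $V^*$, and put
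$$
P:V\to U,\quad Pv=\sum_{l\ge1}2^{-l}\langle g_l,v\rangle g_l.
$$
This operator is bounded, symmetric and non-negative. For a bounded sequence $\{v_n\}$ in $V$,
\begin{equation}\label{feedback}
\langle Pv_n,v_n\rangle\to0\quad\Longleftrightarrow\quad v_n\wto0\quad\Longrightarrow\quad\|Pv_n\|_U\to0.
\end{equation}
By the Browder--Minty theorem (\cite{Li}), a continuous, monotone, coercive operator from $V$ to $V^*$ is onto. Hence, given $y\in V$, $u\in V^*$ and fields $B_n\in\cB(\Omega)$, there are solutions $y_n\in V$ of
\begin{equation}\label{auxiliary}
-\dv[B_n(\bbx,\nabla y_n)]=u-P(y_n-y).
\end{equation}
They are bounded in $V$, by (R2). We will write $\sigma_n=B_n(\bbx,\nabla y_n)$, $z_n=(\nabla y_n,\sigma_n)$, and $u_n$ for the right-hand side of \eqref{auxiliary}.

\begin{proof}[Proof of Theorem \ref{main}]
Proposition \ref{basic}(4) shows that (1) implies (2). Clearly (2) implies (3), and (4) implies (1). We assume (3), and prove (4) in five steps.

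\emph{Step 1. A complete metric space.} Let $X_0$ be the set of pairs $z=(\nabla y,\sigma)$ such that $y\in V$, $\sigma=B(\bbx,\nabla y)$ for some $B\in\cB(\Omega)$, and the control $u=-\dv\sigma$ satisfies
$$
u-u_0\in U,\quad\|u-u_0\|_U<1.
$$
By (R2), $X_0$ lies in a closed ball of $Z(\Omega)$, of radius $R$, say. Fix smooth fields $\phi_l$, of $C^1$ norm at most one, spanning a dense subspace of $Z(\Omega)^*$, and put
$$
d(z,z')=\sum_{l\ge1}2^{-l}\left|\int_\Omega(z-z')\cdot\phi_l\,d\bbx\right|+\|u-u'\|_U.
$$
The sum metrizes weak convergence in the ball. The pairs $(\nabla y,\sigma)$ in the ball with $y\in V$ and control in $u_0+U$ form a complete space for $d$. Let $X$ be the closure of $X_0$ in it.

We check that $X$ contains a point with state $y_0$ and control $u_0$. Apply Corollary \ref{fields} with $z=w=z_0=(\nabla y_0,\sigma_0)$ and $\epsilon=1/n$. Solve \eqref{auxiliary} with the resulting $B_n$ and $(y,u)=(y_0,u_0)$. Testing with $y_n-y_0$,
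$$
\langle P(y_n-y_0),y_n-y_0\rangle=-\int_\Omega Q(z_n-z_0)\,d\bbx\le\frac Cn.
$$
By \eqref{feedback}, $y_n\wto y_0$ and $\|u_n-u_0\|_U\to0$. So $z_n\in X_0$ for large $n$, and a subsequence converges in $X$ to a point as claimed.

Extension by zero followed by mollification is continuous from $X$ to $Z(\Omega)$, with its norm. The inclusion $X\to Z(\Omega)$ is a pointwise limit of such maps. By Baire's theorem, its points of continuity are dense in $X$. Therefore (4) follows once we show that \emph{every point of continuity $\overline z$ takes values in $K$ a.e.}

\emph{Step 2. Preparing a contradiction.} Such a point $\overline z$ is a strong limit of elements of $X_0$, and so it takes values in $\cR$. Suppose that its essential range contains a point $z_*\notin K$. Take $\rho$, $\delta$ and $w_i$ from Corollary \ref{uniform}, and set
$$
\Omega_*=\{|\overline z-z_*|<\rho/2\},\quad|\Omega_*|=3\mu>0.
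$$
By continuity at $\overline z$, there is $r>0$ such that
\begin{equation}\label{near}
z'\in X,\ d(z',\overline z)<r\quad\Longrightarrow\quad\big|\{\bbx\in\Omega_*:|z'(\bbx)-z_*|\ge\rho\}\big|<\delta\mu.
\end{equation}
Fix $z=(\nabla y,\sigma)\in X_0$ with $d(z,\overline z)<r/2$. Let $B$ be its field and $u$ its control.

Let $G$ be a finite union of open cubes of diameter at most $h$, with disjoint closures contained in $\Omega$, such that $|\Omega\setminus G|<\mu$. Suppose $\tau\in L^q(\Omega;\R^N)$ is divergence-free and vanishes outside $G$. Then it has mean zero on each cube. To see this, test with a coordinate function times a cut-off that equals one on that cube and zero on the others. Consequently $|\int_\Omega(0,\tau)\cdot\phi_l\,d\bbx|\le Ch\|\tau\|_{L^q}$. We fix $h$ and $G$ so that, for all such $\tau$,
\begin{equation}\label{cubes}
\|\tau\|_{L^q}\le2R\quad\Longrightarrow\quad d(z+(0,\tau),z)<r/2.
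\end{equation}

\emph{Step 3. Approximate solutions that oscillate in $G$.} Take $\cR$-valued simple functions $s_n\to z$ in $Z(\Omega)$. Write $s_n(\bbx)=z(\nu^n_\bbx)$, where $\bbx\mapsto\nu^n_\bbx$ takes finitely many admissible values. By \eqref{near} applied to $z$, the set
$$
\Omega_n=\Omega_*\cap G\cap\{|s_n-z_*|<\rho\}
$$
has measure larger than $\mu$ for large $n$. Corollary \ref{uniform}(2) gives a measurable index $i_n(\bbx)$ on $\Omega_n$ with $\nu^n_\bbx(D(w_{i_n(\bbx)}))>\delta$.

For fixed $n$, generate each value of $\nu^n_\bbx$ on a cube containing $\Omega$, and patch these sequences by Lemma \ref{cut}. We get $\{\lambda^n_j\}_j$, with Young measure $\{\nu^n_\bbx\}$ on $G$, such that $\{1_G(k(\lambda^n_j)-s_n)\}_j$ is an oscillation in $\Omega$. By \eqref{bound}, $\lim_j\int_G\Phi(k(\lambda^n_j))\,d\bbx$ is bounded independently of $n$. Since the sets $D(w_i)$ are open,
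$$
\liminf_j\big|\{\bbx\in\Omega_n:\lambda^n_j(\bbx)\in D(w_{i_n(\bbx)})\}\big|\ge\delta|\Omega_n|>\delta\mu.
$$
Put $\lambda_n=\lambda^n_{j(n)}$, and
$$
\tilde z_n=(\tilde\xi_n,\tilde\sigma_n)=1_G\,k(\lambda_n)+1_{\Omega\setminus G}\,z.
$$
If $j(n)$ is large enough, then $\{\tilde z_n\}$ is bounded in $Z(\Omega)$, and there are $\tilde y_n\in V$ with
\begin{equation}\label{approx}
\tilde y_n\wto y\hbox{ in }V,\quad\tilde\xi_n-\nabla\tilde y_n\to0\hbox{ in }L^p,\quad-\dv\tilde\sigma_n\to u\hbox{ in }V^*.
\end{equation}
We may also require
\begin{equation}\label{large}
|S_n|>\delta\mu,\quad S_n=\{\bbx\in\Omega_n:Q(w_{i_n(\bbx)}-\tilde z_n(\bbx))>0\}.
\end{equation}

\emph{Step 4. Correction by a monotone equation.} Let $\tilde w_n=w_{i_n(\bbx)}$ on $S_n$, and $\tilde w_n=\tilde z_n$ elsewhere. On $G$, let $B_n$ be the field given by Corollary \ref{fields} for $\tilde z_n$, $\tilde w_n$ and $\epsilon=1/n$. Outside $G$, let $B_n=B$. Solve \eqref{auxiliary} with these fields, and test with $y_n-\tilde y_n$. By \eqref{approx}, \eqref{feedback} and the symmetry of $P$,
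$$
\int_GQ(z_n-\tilde z_n)\,d\bbx+\int_{\Omega\setminus G}Q(z_n-z)\,d\bbx+\langle P(y_n-y),y_n-y\rangle\to0.
$$
The first term is at least $-C/n$, and the other two are non-negative. So all three tend to zero. By \eqref{feedback},
$$
y_n\wto y,\quad\|u_n-u\|_U\to0,
$$
and $z_n\in X_0$ for large $n$. Pass to a subsequence with $\sigma_n\wto\sigma'$.

Since the second term tends to zero, so does $\int_{\Omega\setminus G}\sigma_n\cdot(\nabla y_n-\nabla y)\,d\bbx$. The monotonicity of $B$ then yields, for every $\zeta\in L^p(\Omega;\R^N)$,
$$
0\le\lim_n\int_{\Omega\setminus G}(\sigma_n-B(\bbx,\zeta))\cdot(\nabla y_n-\zeta)\,d\bbx=\int_{\Omega\setminus G}(\sigma'-B(\bbx,\zeta))\cdot(\nabla y-\zeta)\,d\bbx.
$$
Take $\zeta=\nabla y-t\eta$, divide by $t>0$, and let $t\to0$. Because $B(\bbx,\cdot)$ is continuous and $\eta$ is arbitrary, $\sigma'=\sigma$ outside $G$. Moreover $\dv(\sigma'-\sigma)=0$ and $\|\sigma'-\sigma\|_{L^q}\le2R$. By \eqref{cubes}, $\lim_nd(z_n,z)<r/2$. Thus $d(z_n,\overline z)<r$ for large $n$.

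\emph{Step 5. Conclusion.} By \eqref{near} and \eqref{large}, $|z_n-z_*|<\rho$ on a subset of $S_n$ of positive measure. At almost every point of it, Corollary \ref{uniform}(1) and the choice of $B_n$ give, with $i=i_n(\bbx)$,
$$
-\delta\ge Q(z_n(\bbx)-w_i)\ge-\frac1n\left(2+\max_{1\le l\le L}|z_*-w_l|\right).
$$
This is impossible for large $n$. Hence $\overline z$ takes values in $K$.
\end{proof}

We return to the optimal control problem
\begin{equation}\label{original}
\hbox{Minimize in }(y,u)\in V\times U:\quad E(y,u)\quad\hbox{under \eqref{state}},
\end{equation}
and to its measure-valued version
\begin{equation}\label{relaxed}
\hbox{Minimize in }(y,u)\in V\times U:\quad E(y,u),
\end{equation}
where now $y$ is the state of a measure-valued solution for $u$. By Theorem \ref{main}, the latter constraint can be written as
$$
-\dv\sigma=u\hbox{ in }\Omega,\quad\sigma(\bbx)\in\cR(\nabla y(\bbx))\hbox{ a.e.}
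$$
Let $m$ and $\overline m$ be the respective infima. We consider two hypotheses on $E:V\times U\to\R$.
\begin{enumerate}
\item[(E1)] $E(y_j,u_j)\to E(y,u)$ whenever $y_j\wto y$ in $V$ and $u_j\to u$ in $U$.
\item[(E2)] $U$ is reflexive and compactly embedded in $V^*$, $E$ is sequentially weakly lower semicontinuous, and $E(y,u)\to\infty$ as $\|u\|_U\to\infty$, uniformly in $y$.
\end{enumerate}
Both hold for \eqref{cost} if, for instance, $p\ge2$, $U=H^\ell(\Omega)$, and $F$ is a Carath\'eodory integrand with $-C\le F(\bbx,y)\le C(1+|y|^p)$. With $U=H^1(\Omega)$ and the term $\frac M2\int_\Omega|\nabla u|^2\,d\bbx$ of \cite{P24}, hypothesis (E1) still holds.

\begin{theorem}\label{relax}
Let $A$ be continuous and satisfy \eqref{growth}. Problem \eqref{relaxed} relaxes problem \eqref{original} in the following sense:
\begin{enumerate}
\item Under (E1), both problems have feasible pairs, and $\overline m=m$.
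\item Under (E1) and (E2), $\overline m$ is attained. The minimizers of \eqref{relaxed} are exactly the weak limits of minimizing sequences of \eqref{original}.
\end{enumerate}
\end{theorem}
\begin{proof}
Take any $B\in\cB$ and $u\in U$, and solve $-\dv[B(\nabla y)]=u$. This gives a feasible pair for \eqref{relaxed}. By Theorem \ref{main} and (E1), every such pair is a limit of feasible pairs for \eqref{original}, with convergence of costs. So $m\le\overline m$, and Dirac masses give $\overline m\le m$.

Under (E2), a minimizing sequence for \eqref{original} has controls bounded in $U$, and hence states bounded in $V$. Along a weakly convergent subsequence, the controls converge strongly in $V^*$. The limit is feasible for \eqref{relaxed} by Proposition \ref{basic}(4), and its cost is at most $m=\overline m$. Conversely, Theorem \ref{main} provides a minimizing sequence converging to any given minimizer of \eqref{relaxed}.
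\end{proof}

\section{Three examples}\label{examples}
We start with the Euler--Lagrange equation of the double-well energy $(|\xi|^2-1)^2/4$, for which $p=4$.

\begin{proposition}\label{well}
For $A(\xi)=(|\xi|^2-1)\xi$,
$$
\cR(\xi)=\left\{A(\xi)+v\eta:\ \eta\in\R^N,\ 0\le v\le\left(1-3|\xi|^2+3\xi\cdot\eta-|\eta|^2\right)_+\right\}.
$$
\end{proposition}
\begin{proof}
Let $\nu$ have finite fourth moment, barycenter $\xi$, and variance $v=\int|\lambda-\xi|^2\,d\nu>0$. The function $s(\lambda)=|\lambda|^2-|\xi|^2-v$ has mean zero. Put $\beta=v^{-1}\int s(\lambda)(\lambda-\xi)\,d\nu$ and $\eta=\xi+\beta$. Then $\int A\,d\nu=A(\xi)+v\eta$, and \eqref{divcurl} is equivalent to
\begin{equation}\label{variance}
\int s^2\,d\nu=v\,(1-|\xi|^2+\beta\cdot\xi-v).
\end{equation}
By the Cauchy--Schwarz inequality, the left-hand side is at least $v|\beta|^2$. This gives the stated bound on $v$.

Conversely, let $v>0$ equal that bound, and write $\eta-\xi=bn$ with $|n|=1$. Let $t_-<0<t_+$ be the roots of $t^2+(2\xi\cdot n-b)t=v$. The measure on the two points $\xi+t_\pm n$ with barycenter $\xi$ has variance $v$, and $s=bt_\pm$ at these points. Hence $\beta=bn$, and \eqref{variance} holds. For a two-point measure, \eqref{divcurl} means that the two points of $K$ are joined by a null segment. So $A(\xi)+v\eta\in\cR(\xi)$ by (R1). Smaller values of $v$ follow from the convexity of $\cR(\xi)$.
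\end{proof}

In particular, $\cR(0)$ is the closed ball of radius $2/(3\sqrt3)$. Let $\Omega$ be the unit ball, $u_d\ne0$ a constant, and
$$
E(y,u)=\|y\|^2_{L^2}+\|u-u_d\|^2_{H^\ell}.
$$
The least $L^\infty$ norm of a field with $-\dv\sigma=u_d$ is $|u_d|/N$. By Theorem \ref{relax}, for every $\ell$ we have $m=0$ exactly when $|u_d|\le2N/(3\sqrt3)$. In that range there is no optimal pair, since $y=0$ is an exact state only for $u=0$. If arbitrary probability measures were allowed in Definition \ref{mv}, the relaxed value would be zero for all $u_d$. Indeed, the two-point measures above with $\xi=0$, $v=1$ and arbitrary $bn$ produce any mean flux. So admissibility cannot be omitted.

The second example shows that the control must be allowed to move.

\begin{proposition}
Let $p=2$ and $\Omega=(0,1)^2$. There is a continuous field satisfying \eqref{growth} for which the only exact state for $u=0$ is $y=0$, while some measure-valued solution for $u=0$ has a non-zero state.
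\end{proposition}
\begin{proof}
Let $S=\{0,(-1,1),(-1,-1),e_1/2,3e_1/2\}$, and
$$
A(\xi)=\min\{1,\dist(\xi,S)\}\,\xi+g(\xi)\,(-\xi_2,\xi_1),
$$
where $g\in C_c(\R^2)$ is chosen so that $A(-1,\pm1)=0$, $A(e_1/2)=e_2$ and $A(3e_1/2)=-e_2$. By (R1), $(e_1,0)\in\cR$. A small pyramid supported in $\Omega$, with gradients $e_1$ and $(-1,\pm1)$, thus satisfies Theorem \ref{main}(3) with zero flux.

Let $y$ be an exact state for $u=0$. Testing with $y$ shows that $\nabla y\in S$ a.e. The flux is then $(0,\sigma_2)$, with $\sigma_2$ independent of $x_2$. On almost every vertical segment where $\sigma_2\ne0$, we have $\partial_2y=0$, and so $y=0$. Hence $\nabla y=0$ a.e. on $\{\sigma_2\ne0\}$, and this set is null because $A(0)=0$. Therefore $\partial_1y\le0$ a.e., which forces $y=0$.
\end{proof}

Finally, consider an equation with a term outside the divergence,
\begin{equation}\label{lower}
-\dv[A(\nabla y)]+a(\nabla y)=u\hbox{ in }\Omega,\quad y\in H^1_0(\Omega).
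\end{equation}
As in \cite{P24}, its measure-valued version replaces $a(\nabla y)$ by $\int a\,d\nu_\bbx$. There can be a gap, even with admissible measures and monotone $A$.

\begin{proposition}
Let $A=\nabla W$, where $W(\xi)$ is half the squared distance from $\xi$ to the segment joining $-e_1$ and $e_1$, and let $a(\xi)=2\xi_1+|\xi_1|$. For the cost $\|y\|^2_{L^2}+\|u-1\|^2_{L^2}$ under \eqref{lower}, we have $\overline m=0<m$.
\end{proposition}
\begin{proof}
The measure $(\delta_{e_1}+\delta_{-e_1})/2$ is admissible by Proposition \ref{basic}(3). It gives $y=0$ and $u=1$, so $\overline m=0$.

Suppose that exact pairs satisfy $y_j\to0$ and $u_j\to1$ in $L^2$. Testing with $y_j$ shows that $y_j\wto0$ in $H^1_0(\Omega)$, so $f_j=u_j-a(\nabla y_j)$ is bounded in $L^2$. Since $A(\xi)\cdot\xi\ge|A(\xi)|^2=2W(\xi)$, the same test gives $A(\nabla y_j)\to0$ in $L^2$. Hence $f_j\wto0$.

By convexity, $y_j$ minimizes $\int_\Omega[W(\nabla y)-f_jy]\,d\bbx$. Inner variations along $\chi e_1$, with $0\le\chi\in C^\infty_c(\Omega)$, yield
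$$
\int_\Omega\chi f_j\,\partial_1y_j\,d\bbx=\int_\Omega[\partial_1y_j\,A(\nabla y_j)-W(\nabla y_j)e_1]\cdot\nabla\chi\,d\bbx\to0.
$$
Also $\int_\Omega\chi u_j\,\partial_1y_j\,d\bbx\to0$, and $a(\xi)\xi_1\ge\xi_1^2$. So $\partial_1y_j\to0$, and then $f_j\to1$, in $L^2_{loc}(\Omega)$. This contradicts $f_j\wto0$.
\end{proof}

\end{document}
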